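# On the Sharp Threshold for Manifold Interpolation in Diffusion Models Trained with Weight Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen (2025) proposed that diffusion models create new data because neural network regularization smooths the empirical score along the data manifold while leaving it sharp in the normal directions. The supporting theory concerns a near-optimal ansatz for equally spaced points on a line. We prove this mechanism for exact minimizers and $n$ random points on any smooth closed $k$-dimensional manifold, and we determine how much regularization it needs. We train two-layer ReLU networks of unbounded width with weight decay $\lambda$ and run the probability flow ODE from Gaussian noise to time zero. If $n^{-(k+3)/(2k)}\ll\lambda\ll n^{-1/k}$, the output is, with high probability, a fresh sample from the data distribution up to a displacement $\lambda n^{o(1)}$. It is therefore polynomially closer to the manifold than to any training point. The exponent $(k+3)/(2k)$ is sharp. For smaller $\lambda$ the dynamics collapses onto the training set at a positive time, and with a mild clipping of the network output the final sample is a near-copy of a training point.

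## 1 Introduction

A diffusion model (DM) that fits the empirical score function (ESF) exactly can only return its training data. Any explanation of new samples must therefore describe the error that a trained neural network (NN) makes. Chen (2025) gave a specific description. The tangential part of the ESF oscillates from one training point to the next and is costly for a regularized NN, whereas the normal part is cheap. Regularization should remove the first and keep the second, so that samples reach the data manifold and then stay spread along it.

Chen analyzed this *interpolation effect* for equally spaced collinear data, using a piecewise linear score that nearly minimizes a non-smoothness penalty. In more than one dimension, that penalty is a substitute for the weight norm. Experiments on circles and spheres suggested that the effect is much more general. Curved manifolds, random data, the true weight norm and the relation to the data distribution were all left open.

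We treat these four questions together. Our contributions are the following.

1. We show that weight decay $\lambda$ sets two lengths: a normal length $\lambda$ and a much larger tangential length $\tau=\lambda^{2/(k+3)}$. At noise levels above $\tau$, the NN learns the ESF. If $\tau$ exceeds the sample spacing $h=n^{-1/k}$, then between $\lambda$ and $\tau$ it learns the *population* score. This includes noise levels far below $h$.
2. We show that exact minimizers are also accurate in their Jacobians, as the deterministic sampler requires. The reason is that smoothing a network never increases its weight norm.
3. We follow the denoising dynamics from Gaussian noise and obtain the phase diagram below. Distances are given up to factors $n^{o(1)}$.

| Weight decay $\lambda=n^{-a}$ | Behavior | Distance to manifold | Distance to training set |
|---|---|---|---|
| $0<a<\frac1k$ | blurring | $\lambda$ | $\lambda$ |
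| $\frac1k<a<\frac{k+3}{2k}$ | interpolation | $\lambda\ll h$ | $h$ |
| $a>\frac{k+3}{2k}$ | memorization | at most $\tau$ | at most $\tau\ll h$ |

The first two rows describe the output of the unmodified ODE. The last describes that ODE at a positive time, and the output of its clipped version.

Section 2 defines the model. Section 3 describes the learned score, and Section 4 describes the samples it generates. Related work is discussed in Appendix A, and complete proofs are given in Appendices B–G.

**Notations.** $Z$ is a standard Gaussian vector in $\mathbb R^d$, $|\cdot|$ is the Euclidean or Frobenius norm, and $L=\log n$. Positive constants $C,c$ may depend on the data distribution and on fixed exponents such as $a,\varepsilon,\zeta$. They never depend on $n$, the noise level or the training set. All statements are for sufficiently large $n$.

## 2 Background

Let $M\subset\mathbb R^d$ be a compact $C^\infty$ submanifold without boundary, of dimension $k\ge1$. Let $\mu$ be a probability measure with a positive $C^\infty$ density on $M$. The training set $S=\{y_1,\dots,y_n\}$ is drawn i.i.d. from $\mu$, and $\mu_n$ is its empirical measure. We write $P_y$ and $P_y^\perp$ for the projections onto the tangent and normal spaces at $y\in M$.

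We use the variance exploding process (Song et al., 2021), indexed by the noise level $\sigma=\sqrt t$. For a probability measure $\nu$ on $M$, let $p^\nu_\sigma$ be the density of $Y+\sigma Z$, where $Y\sim\nu$ is independent of $Z$. The optimal noise predictor is
$$g^\nu_\sigma(x)=\mathbb E[Z\mid Y+\sigma Z=x]=-\sigma\nabla\log p^\nu_\sigma(x).$$
Up to the factor $-\sigma$, $g^{\mu_n}_\sigma$ is the ESF and $g^\mu_\sigma$ is the population score.

Let $\mathcal F$ be the class of two-layer ReLU networks with a skip connection,
$$f(x)=Vx+v+\int_{\mathbb S^{d-1}\times[0,\infty)}(w\cdot x-b)_+\,d\alpha(w,b),$$
where $\alpha$ is a finite $\mathbb R^d$-valued measure. Let $R[f]$ be the infimum of the total variation $|\alpha|$ over all representations of $f$. This is the function-space form of weight decay at unbounded width, with the biases and the skip connection unpenalized (Savarese et al., 2019; Ongie et al., 2020; Zeno et al., 2023). For $d=1$ it is the penalty $\int|f''|$ used by Chen.

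At each noise level, the network is trained to predict the noise:
$$f_\sigma=\operatorname*{argmin}_{f\in\mathcal F}\ \mathcal L_\sigma[f]+\lambda R[f],\qquad \mathcal L_\sigma[f]=\frac1n\sum_{i=1}^n\mathbb E\,|f(y_i+\sigma Z)-Z|^2. \tag{1}$$
The coefficient $\lambda$ is the same for all $\sigma$, and nothing else about $M$ or $k$ enters the training. The loss $\mathcal L_\sigma[f]$ differs by a constant from $\|f-g_\sigma^{\mu_n}\|^2_{L^2(p_\sigma^{\mu_n})}$ (Vincent, 2011), which is Chen's score matching loss for the score $-f/\sigma$. Thus (1) is the penalized form of Chen's variational problem, with the true weight norm.

**Lemma 1.** *Problem (1) has a unique minimizer, and $(\sigma,x)\mapsto f_\sigma(x)$ is continuous. Moreover,*
$$\mathcal L_\sigma[f_\sigma]\le d,\qquad R[f_\sigma]\le d/\lambda,\qquad \operatorname{Lip}f_\sigma\le R[f_\sigma]+2\sqrt d/\sigma .$$

The lemma is proved in Appendix C. It makes the probability flow ODE
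$$\frac{dX_\sigma}{d\sigma}=f_\sigma(X_\sigma),\qquad X_{\sqrt n}\sim\mathcal N(0,nI), \tag{2}$$
well posed as $\sigma$ decreases from $\sqrt n$ towards $0$. We write $X_0=\lim_{\sigma\to0}X_\sigma$. Throughout, $a>0$ is fixed and
$$\lambda=n^{-a},\qquad \tau=\lambda^{2/(k+3)},\qquad h=n^{-1/k},\qquad a_*=\frac{k+3}{2k}.$$
Since $\tau/h=n^{2(a_*-a)/(k+3)}$, the condition $a<a_*$ says that $\tau\gg h$.

## 3 Score smoothing on a manifold

We measure the accuracy of a noise predictor through both its values and its Jacobian:
$$\mathcal E^\nu_\sigma[f]=\int\Big[(1+|g^\nu_\sigma|)\,|f-g^\nu_\sigma|+\sigma\,|\nabla f-\nabla g^\nu_\sigma|\Big]\,p^\nu_\sigma\,dx .$$
We also set $F_i(z)=f_\sigma(y_i+\sigma z)$, and write $\langle\,\cdot\,\rangle$ for the average over a uniform index $i$ and over $z=Z$.

### 3.1 Above the tangential length

**Proposition 2.** *Let $a>0$ and $\varepsilon\in(0,\frac12)$. For every training set in $M$ and every $\sigma\in[\tau n^\varepsilon,\sqrt n]$, we have $\mathcal E_\sigma^{\mu_n}[f_\sigma]\le n^{-c}$.*

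**Outline of proof** (full proof in Appendix E). Near $M$, the ESF is approximately a normal term of weight norm $O(1/\sigma)$ plus a term that oscillates at scale $\sigma$. On a small chart, the second term depends on only $k$ linear coordinates. It therefore costs about $\sigma^{-(k+3)/2}$, whatever the ambient dimension. This cost is affordable when $\sigma\gg\tau$. □

### 3.2 Between the two lengths

**Proposition 3.** *Let $0<a<a_*$. There are $\varepsilon_0,C_0>0$ such that, for each $\varepsilon\in(0,\varepsilon_0]$, the following hold with probability at least $1-n^{-c}$ over $S$.*

1. *For all $\sigma\in[\lambda n^\varepsilon,\tau n^\varepsilon]$,*
$$\mathcal E_\sigma^{\mu}[f_\sigma]\le n^{-c},\qquad |\mathcal L_\sigma[f_\sigma]-k|\le n^{-c},\qquad \big\langle|\nabla F_i-P^\perp_{y_i}|^2\big\rangle\le n^{-c}.$$
2. *For all $\sigma\in[\lambda,\lambda n^{\varepsilon_0}]$, we have $R[f_\sigma]\le C_0/\sigma$.*

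This identifies the error that the NN makes. When $\lambda\ll\sigma\ll h$, almost all training points have isolated noise clouds, and the ESF predicts all $d$ components of the noise. The trained NN predicts the $d-k$ normal components and gives up the $k$ tangential ones. Its denoiser $x-\sigma f_\sigma(x)$ has Jacobian close to the tangent projection, even at typical training points.

**Outline of proof** (full proof in Appendix F). A training loss below $k$ requires correlation with the tangential noise $P_{y_i}Z$. Under $\mu$, this correlation is $O(\sigma)$, by integration by parts along $M$. We show that replacing $\mu$ by $\mu_n$ adds only about $n^{-a_*}R[f]$, plus a vanishing term. The penalty outweighs this gain when $a<a_*$. The same sampling estimate carries the accuracy of $f_\sigma$ from the training points to the rest of $M$. □

### 3.3 Accuracy of the Jacobian

The objective controls only the values of $f_\sigma$, and $R[f_\sigma]$ can be a large power of $n$. The Jacobian bounds in both propositions come from exact optimality, through the next lemma.

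**Lemma 4.** *Let $\sigma\in[\lambda,\sqrt n]$. Suppose that either $U_i(z)=g_\sigma^{\mu_n}(y_i+\sigma z)$ for all $i$, or $U_i(z)=P_{y_i}^\perp z$ for all $i$. If $\delta^2=\langle|F_i-U_i|^2\rangle$, then*
$$\big\langle|\nabla F_i-\nabla U_i|^2\big\rangle\le C\delta+L^2\delta^2+1/n .$$

**Outline of proof** (full proof in Appendix D). Gaussian smoothing does not increase $R$, so it cannot decrease the loss of a minimizer. Differentiating in the smoothing variance gives a Caccioppoli inequality, which bounds the gradient of the error by the error itself. □

## 4 Interpolation and memorization in the denoising dynamics

In this section, $\mathbb P$ and all couplings are conditional on $S$. In particular, a variable $Y\sim\mu$ is a fresh sample, independent of the training set.

**Theorem 5.** *Fix $a>0$ and $\zeta\in(0,1)$. With probability at least $1-n^{-c}$ over $S$, the solution of (2) has the following properties.*

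1. *If $a<a_*$, then $X_0$ exists, and*
   - *(a) $X_0$ can be coupled with $Y\sim\mu$ so that $\mathbb P(|X_0-Y|>\lambda n^\zeta)\le n^{-c}$;*
   - *(b) $\mathbb P(\operatorname{dist}(X_0,M)<\lambda n^{-\zeta})\le n^{-c}$;*
   - *(c) $\mathbb P(\operatorname{dist}(X_\sigma,S)<hn^{-\zeta})\le n^{-c}$ for every $\sigma\in[0,\sqrt n]$.*
2. *If $a>a_*$, then at $\sigma=\tau n^{\zeta/2}$, $X_\sigma$ can be coupled with $Y\sim\mu_n$ so that $\mathbb P(|X_\sigma-Y|>\tau n^\zeta)\le n^{-c}$.*

For $a>a_*$ and small $\zeta$ we have $\tau n^\zeta<hn^{-\zeta}$. So the event in 1(c) then has probability tending to one, and the threshold $a_*$ is sharp.

A fresh sample lies at distance $hn^{o(1)}$ from $S$. Hence, for $1/k<a<a_*$, part 1 gives
$$\operatorname{dist}(X_0,M)=n^{-a+o(1)},\qquad \operatorname{dist}(X_0,S)=n^{-1/k+o(1)}$$
in probability. This window is nonempty for every $k$. Part 1(a) also says that the gaps between training points receive the correct mass. For every Borel set $A$, even one chosen after seeing $S$, the $\lambda n^\zeta$-neighborhood of $A$ contains $X_0$ with probability at least $\mu(A)-n^{-c}$.

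**Outline of proof** (full proof in Appendix G). By Proposition 2, the law of $X_\sigma$ follows $p_\sigma^{\mu_n}$ in total variation down to $\sigma\approx\tau$. If $\tau\ll h$, this is already a collapse onto $S$. If $\tau\gg h$, then $p^{\mu_n}_\sigma\approx p^\mu_\sigma$ at that moment, and Proposition 3 keeps the law close to $p^\mu_\sigma$ down to $\sigma\approx\lambda$. Below $\lambda$, weight decay caps the Lipschitz constant of the field on the affine hull of $M$, and the remaining motion is small. □

Both sides of the transition can be read off the final output if the predicted noise is clipped. Let $T$ be the projection onto the ball of radius $\log n$, a radius that the true noise almost never exceeds. Let $\bar X_\sigma$ solve (2) with $T\circ f_\sigma$ in place of $f_\sigma$.

**Theorem 6.** *Fix $a>0$ and $\zeta\in(0,1)$. With probability at least $1-n^{-c}$ over $S$, the following hold.*

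1. *If $a<a_*$, then $\bar X_0$ can be coupled with $Y\sim\mu$ so that $\mathbb P(|\bar X_0-Y|>\lambda n^\zeta)\le n^{-c}$.*
2. *If $a>a_*$, then $\bar X_0$ can be coupled with $Y\sim\mu_n$ so that $\mathbb P(|\bar X_0-Y|>\tau n^\zeta)\le n^{-c}$.*

**Contrast with early stopping.** Denoising with the ESF and stopping at a small $\sigma$ returns $y_i+\sigma Z$. This point is at distance about $\sigma|P^\perp_{y_i}Z|$ from $M$ and at most $\sigma|Z|$ from $S$. The ratio of the two distances stays bounded below in probability. With weight decay in the interpolation window, it tends to zero polynomially.

**Data on a circle.** For $k=1$ the window is $n^{-2}\ll\lambda\ll n^{-1}$. Near its lower end, the distance to $M$ approaches $n^{-2}$. This is the order of the gap between a circle and its inscribed regular $n$-gon, the shape seen in Chen's experiments.

## 5 Conclusions and limitations

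Weight decay alone makes a two-layer ReLU diffusion model generalize along a curved manifold, at a resolution much finer than the spacing of its training data. The transition to memorization occurs where the tangential length $\lambda^{2/(k+3)}$ crosses that spacing. Only the intrinsic dimension enters this threshold.

For $a>a_*$, we prove memorization at time zero only for the clipped sampler. For the unclipped one, we prove collapse at a positive time and do not rule out a later escape. The critical case $a=a_*$ is not covered. The manifold and its density are fixed and smooth, and the exponent $c$ is small and not optimized. Like Chen's variational problem, (1) uses one network per noise level and concerns global minimizers. Networks shared across noise levels, and the implicit bias of gradient descent, would need further arguments.

## References

- I. Azangulov, G. Deligiannidis, J. Rousseau (2024). Convergence of diffusion models under the manifold hypothesis in high-dimensions.
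- F. Bach (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*.
- R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, A. Stuart (2025). Memorization and regularization in generative diffusion models. arXiv:2501.15785.
- N. Boffi, A. Jacot, S. Tu, I. Ziemann (2024). Shallow diffusion networks provably learn hidden low-dimensional structure.
- T. Bonnaire, R. Urfin, G. Biroli, M. Mézard (2025). Why diffusion models don't memorize.
- S. Boucheron, G. Lugosi, P. Massart (2013). *Concentration Inequalities*. Oxford.
- A. Chambolle, M. Łasica (2023). Inclusion and estimates for the jumps of minimizers in variational denoising. arXiv:2312.01900.
- L. Chen, D. Slepčev (2026). Learning the projection onto the data support. arXiv:2611.28234.
- Z. Chen (2025). On the interpolation effect of score smoothing in diffusion models. arXiv:2502.19499.
- T. Farghly, P. Potaptchik, S. Howard, G. Deligiannidis, J. Pidstrigach (2025). Diffusion models and the manifold hypothesis: log-domain smoothing is geometry adaptive. arXiv:2510.02305.
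- H. Federer (1959). Curvature measures. *Trans. AMS*.
- Y. He, Y. Qiu, M. Tao (2026). Diffusion model's generalization can be characterized by inductive biases toward a data-dependent ridge manifold. arXiv:2602.06021.
- D. Z. Huang, J. Huang, Z. Lin (2024). Convergence analysis of probability flow ODE for score-based generative models.
- H. Latourelle-Vigeant, S. Chewi, A.-A. Pooladian, J. Sous, T. Misiakiewicz (2026). Generalization, memorization, and overfitting for diffusion models trained in the lazy high-dimensional regime. arXiv:2608.23938.
- G. Li, Y. Wei, Y. Chi, Y. Chen (2024). A sharp convergence theory for the probability flow ODEs of diffusion models.
- F. Liu, Y. Yang, W. Zhu (2026). Diffusion score estimation with shallow neural networks. arXiv:2610.27206.
- T. Mao, J. Siegel, J. Xu (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform.
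- J. Matoušek (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.*
- G. Ongie, R. Willett, D. Soudry, N. Srebro (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
- P. Savarese, I. Evron, D. Soudry, N. Srebro (2019). How do infinite width bounded norm networks look in function space? *COLT*.
- C. Scarvelis, H. Sáez de Ocáriz Borde, J. Solomon (2023). Closed-form diffusion models.
- Z. Shen, Y.-P. Hsieh, N. He (2026). Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792.
- J. Siegel, J. Xu (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*
- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- J. Stanczuk, G. Batzolis, T. Deveney, C.-B. Schönlieb (2024). Diffusion models encode the intrinsic dimension of data manifolds. *ICML*.
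- R. Tang, Y. Yang (2024). Adaptivity of diffusion models to manifold structures. *AISTATS*.
- P. Vincent (2011). A connection between score matching and denoising autoencoders. *Neural Computation*.
- R. Wongkew (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*
- C. Zeno, G. Ongie, Y. Blumenfeld, N. Weinberger, D. Soudry (2023). How do minimum-norm shallow denoisers look in function space? arXiv:2311.06748.
- C. Zeno, H. Manor, G. Ongie, N. Weinberger, T. Michaeli, D. Soudry (2025). When diffusion models memorize. arXiv:2506.19031.
- F. Zhang, M. Pilanci (2024). Analyzing neural network-based generative diffusion models through convex optimization.

## A Related works

### A.1 Score smoothing and regularized networks

The hypothesis that NN regularization acts tangentially, and the comparison with early stopping, are due to Chen (2025). Scarvelis et al. (2023) smooth the ESF explicitly. Farghly et al. (2025) show that explicit smoothing adapts to curved manifolds, working with the smoothed density at a fixed noise level. He et al. (2026) describe normal and tangential motion in terms of the training residual. In our setting the smoothing is produced by the training objective, and we follow it through the whole dynamics.

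Zeno et al. (2023, 2025) find minimum-norm denoisers that fit exactly on small balls, for configurations such as rays and simplices, and study the flow in several of these cases. Zhang and Pilanci (2024) give convex formulations of weight-decay score matching with finitely many noise samples. Baptista et al. (2025) analyze memorization under the ESF and several regularizers. Bonnaire et al. (2025) and Latourelle-Vigeant et al. (2026) study random feature and kernel models in high dimension.

### A.2 Statistical guarantees on manifolds

Tang and Yang (2024) and Azangulov et al. (2024) obtain near-minimax rates with deep networks of controlled size. For shallow networks, Boffi et al. (2024) treat hidden linear structure, and Liu et al. (2026) treat smooth densities on $\mathbb R^d$.

The closest result is that of Shen et al. (2026), who obtain coverage of a manifold at scales below $h$. Their scores are constrained to come from solutions of an eikonal equation, with the dimension and rough tangent spaces supplied. Chen and Slepčev (2026) also reach an accuracy below $h$, using an objective designed to learn a projection. Such estimators can be more accurate than (1) on very smooth manifolds. Our contribution is to show that ordinary denoising with weight decay produces this behavior without geometric constraints, and to locate the point where it stops doing so.

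### A.3 Techniques

On flat $k$-dimensional domains, the smoothness index $(k+3)/2$ and the rate exponent $\frac12+\frac3{2k}$ are well known for ReLU networks (Matoušek, 1996; Bach, 2017; Siegel and Xu, 2024; Mao et al., 2024). Lemma 7 is an anisotropic form of the Radon transform argument of Ongie et al. (2020) and Mao et al. (2024). Lemma 9 uses the idea from discrepancy theory that a hyperplane meets few cells of a partition.

It is known that the population score is nearly normal at small noise (e.g., Stanczuk et al., 2024). Stability bounds like Lemma 11 are standard for the probability flow ODE, where they are combined with assumptions on the derivatives of the learned score (Huang et al., 2024; Li et al., 2024). Lemma 4 supplies this derivative control for the trained network. It is related to the classical method of comparing a minimizer with its translates; see Chambolle and Łasica (2023) for related arguments in variational denoising.

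## B Additional notations and standard facts

We call a quantity *negligible* if it is smaller than every negative power of $n$.

**Geometry.** Every ball of radius $r$ has $\mu$-mass at most $Cr^k$. For $r\le1$, the $r$-neighborhood of $M$ has volume at most $Cr^{d-k}$. The nearest-point projection $\pi$ is smooth near $M$, and (Federer, 1959)
$$|P_y^\perp(y'-y)|\le C|y'-y|^2\qquad(y,y'\in M). \tag{3}$$
Fix a smooth compactly supported $\psi$ that equals $x-\pi(x)$ near $M$. On $M$ we have $\psi=0$ and $\nabla\psi=P^\perp$, so for $y\in M$,
$$\psi(y+\sigma z)/\sigma=P_y^\perp z+O(\sigma|z|^2),\qquad \nabla\psi(y+\sigma z)=P_y^\perp+O(\sigma|z|). \tag{4}$$

**Posterior moments.** Let $X=Y+\sigma Z$ with $Y\sim\nu$, and put $m(x)=\mathbb E[Y\mid X=x]$. Then $g_\sigma^\nu=(x-m)/\sigma$. For $j\ge1$, $\sigma^{2j}\nabla^jm(x)$ is the conditional cumulant of $Y$ of order $j+1$. Hence
$$\sigma^j|\nabla^jg^\nu_\sigma(x)|\le C_j\big(1+\mathbb E[|Z|^{j+1}\mid X=x]\big),\qquad j\ge0. \tag{5}$$
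By Jensen's inequality, each moment of the left side under $p^\nu_\sigma$ is bounded uniformly in $\nu$ and $\sigma$. The same holds for $\mathbb E\exp(|g_\sigma^\nu(X)|^2/4)$.

**The weight norm.** $R$ is a seminorm that vanishes on affine maps and is invariant under rigid motions of the input. Let $A,B$ be matrices of operator norm at most one, and let $\xi$ be a Gaussian vector. Then
$$R\big[x\mapsto\mathbb E\,Af(Bx+\xi)\big]\le R[f]. \tag{6}$$
This is checked neuron by neuron, using $s_+=s+(-s)_+$ to make the biases nonnegative.

## C Proof of Lemma 1

The zero function has objective value $d$, so we may restrict to functions $f$ with objective value at most $d$. These satisfy the first two bounds, and
$$\big\langle|f(y_i+\sigma Z)|^2\big\rangle\le4d. \tag{7}$$
Choose $i$ with $\mathbb E|f(y_i+\sigma Z)|^2\le4d$. By Gaussian integration by parts, $\sigma\mathbb E\nabla f(y_i+\sigma Z)=\mathbb E[f(y_i+\sigma Z)Z^\top]$, and this matrix has operator norm at most $2\sqrt d$. Outside a null set, any two values of $\nabla f$ differ by at most $R[f]$ in operator norm. This proves the Lipschitz bound, and with it a bound on $|f(y_i)|$.

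Thus $V$, $v$ and $|\alpha|$ can be taken bounded along a minimizing sequence. For fixed $x$, the function $(w,b)\mapsto(w\cdot x-b)_+$ is continuous with compact support. Passing to a weak-$*$ limit therefore gives pointwise convergence to a function in $\mathcal F$. The loss converges by dominated convergence and $|\alpha|$ is lower semicontinuous, so the limit is a minimizer. It is unique because the loss is strictly convex and $p_\sigma^{\mu_n}>0$.

All these bounds are locally uniform in $\sigma$. If $\sigma_j\to\sigma>0$, the same argument shows that every limit point of $f_{\sigma_j}$ minimizes (1) at $\sigma$. Continuity follows from uniqueness. □

## D Proof of Lemma 4

Let $\gamma$ be the standard Gaussian density. For a Lipschitz map $F$, define
$$Q(F)=\int\nabla F:\nabla\big((F-z)\gamma\big)\,dz .$$

**Step 1: $\langle Q(F_i)\rangle\le0$.** Put $F^s=e^{s\Delta}F$. Since $F^s-F=\int_0^s\Delta F^r\,dr$, integration by parts gives
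$$\int\big(|F^s-z|^2-|F-z|^2\big)\gamma=-2\int_0^s\!\!\int\nabla F^r:\nabla\big((F-z)\gamma\big)\,dz\,dr+\int|F^s-F|^2\gamma .$$
The gradients $\nabla F^r$ are bounded and converge to $\nabla F$ almost everywhere as $r\to0$. Also, $|F^s-F|$ is $O(\sqrt s)$ uniformly and $o(\sqrt s)$ wherever $F$ is differentiable. The right side is therefore $-2sQ(F)+o(s)$.

Convolving $f_\sigma$ with $\mathcal N(0,2s\sigma^2I)$ replaces each $F_i$ by $F_i^s$. By (6), it does not increase $R$, so by optimality it cannot decrease the loss. Letting $s\to0$ proves the claim.

**Step 2: $\langle Q(U_i)\rangle=0$.** Gaussian integration by parts gives
$$Q(F)=\mathbb E|\nabla F|^2+\mathbb E\big[(|Z|^2-d-2)\,F\cdot Z\big]-\tfrac12\mathbb E\big[(|Z|^2-d)|F|^2\big]. \tag{8}$$
For $F(z)=P_y^\perp z$, the three terms are $d-k$, $0$ and $-(d-k)$.

For the other choice, write $g=g_\sigma^{\mu_n}$ and let $\gamma_\sigma$ be the density of $\sigma Z$. Then
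$$Q(U_i)=\sigma^2\int\nabla g:\nabla\Big[\Big(g(x)-\frac{x-y_i}\sigma\Big)\gamma_\sigma(x-y_i)\Big]dx .$$
The expression in brackets sums to zero over $i$, by the definition of $g$.

**Step 3.** Let $e_i=F_i-U_i$, and expand (8) at $U_i+e_i$. We have
$$\mathbb E[\nabla U_i:\nabla e_i]=-\mathbb E\big[e_i\cdot(\Delta U_i-(\nabla U_i)Z)\big].$$
By (5) and Cauchy–Schwarz, the terms linear in $e_i$ therefore average to at most $C\delta$ in absolute value. Steps 1 and 2 now give
$$\langle|\nabla e_i|^2\rangle\le C\delta+\tfrac12\langle|Z|^2|e_i|^2\rangle .$$
The event $|Z|\le L$ contributes at most $L^2\delta^2$ to the last average. By Lemma 1, (7) and the boundedness of $m$, we have $|e_i(z)|\le n^C(1+|z|)$. So the contribution of $|Z|>L$ is negligible. □

## E Proof of Proposition 2

**Lemma 7.** *Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Let $F:\mathbb R^d\to\mathbb R^d$ be smooth and supported in a ball of radius one. Suppose that $N\ge K\ge1$ and*
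$$|\nabla_{x'}^i\nabla_{x''}^jF|\le AN^iK^j\qquad(i+j\le d+3).$$
*Then $F\in\mathcal F$ and $R[F]\le CA\,N^{(k+3)/2}K^{(d-k)/2}\sqrt{\log 2N}$.*

*Proof.* Center the ball at the origin. Fourier inversion in polar coordinates gives
$$F(x)=\int_{\mathbb S^{d-1}}H_\theta(\theta\cdot x)\,d\theta,\qquad H_\theta(b)=\frac1{2(2\pi)^d}\int_{\mathbb R}|s|^{d-1}\hat F(s\theta)e^{isb}\,ds .$$
The function $H_\theta$ is real. Taylor's formula writes it as an affine function plus a mixture of ReLUs of mass $\|H_\theta''\|_1$. Let $G=|\hat F|^2+|\nabla\hat F|^2$. The inequality $\|H''\|_1\le C(\|H''\|_2+\|bH''\|_2)$ and Plancherel's theorem yield
$$R[F]\le C\int_{\mathbb S^{d-1}}\Big(\int_{\mathbb R}(1+|s|)^{d+3}G(s\theta)\,|s|^{d-1}ds\Big)^{1/2}d\theta .$$
Let $\omega(\theta)=(1/N+|\theta''|)^{d-k}$, so that $\int\omega^{-1}d\theta\le C\log2N$. By Cauchy–Schwarz,
$$R[F]^2\le C\log(2N)\int_{\mathbb R^d}\omega(\xi/|\xi|)\,(1+|\xi|)^{d+3}\,G(\xi)\,d\xi .$$
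Put $W=1+|\xi'|/N+|\xi''|/K$. Then $1+|\xi|\le NW$ and $\omega(\xi/|\xi|)(1+|\xi|)^{d-k}\le(3KW)^{d-k}$. The last integral is thus at most $CN^{k+3}K^{d-k}\int W^{d+3}G$. Plancherel's theorem, applied to the derivatives of $F$ and of $x_jF$, gives $\int W^{d+3}G\le CA^2$. □

In particular, a partition of unity shows that $R[\psi]<\infty$.

**Lemma 8.** *Fix $\kappa>0$ and let $r=n^{-\kappa}$. For every probability measure $\nu$ on $M$ and every $\sigma\in[\lambda,\sqrt n]$, there is $u\in\mathcal F$ with*
$$\|u-g_\sigma^\nu\|_{L^2(p_\sigma^\nu)}\le CrL^4,\qquad R[u]\le r^{-C_d}\big(1+\sigma^{-(k+3)/2}\big),$$
*where $C_d$ depends only on $d$.*

*Proof.* Write $g=g_\sigma^\nu=(x-m)/\sigma$.

**Case I: $\sigma\ge1/r$.** Take $u=x/\sigma$. Then $R[u]=0$ and $|u-g|\le Cr$.

**Case II: $r^2\le\sigma\le1/r$.** Since $M$ is bounded, $|\nabla^jm|\le Cr^{-4j}$ everywhere. Let $\chi$ be a cutoff supported in the unit ball and equal to one on the ball of radius $1/2$. Put $F(x)=\chi(x)m(x/r^2)$ and $u(x)=(x-F(r^2x))/\sigma$. Lemma 7 with $N=K=r^{-6}$, together with (6), gives $R[u]\le r^{-C_d}$. The error $|u-g|$ is at most $Cr^{-2}$. It vanishes unless $|x|>r^{-2}/2$, which has negligible probability.

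**Case III: $\sigma\le r^2$.** We first separate the normal part of $g$. Let
$$q(x)=\int e^{-|x-y|^2/2\sigma^2}\,d\nu(y)\in(0,1],$$
so that $\sigma\nabla\log q=-g$. Splitting the posterior at $|x-y|=3\sigma L$ shows that
$$q(x)\ge e^{-3L^2}\quad\Longrightarrow\quad\mathbb E[|Z|^j\mid X=x]\le C_jL^j. \tag{9}$$
Let $\vartheta$ be smooth, equal to one on $[0,2]$ and to zero on $[3,\infty)$. Define $\tilde g=\vartheta(-L^{-2}\log q)\,g$. By (5) and (9),
$$|\nabla^j\tilde g|\le C_jL(L/\sigma)^j\quad\text{on }\mathbb R^d. \tag{10}$$

Call $x$ *typical* if $\operatorname{dist}(x,M)\le\sigma L$ and $q(x)\ge e^{-L^2}$. The other points have probability at most $\mathbb P(|Z|>L)+C\sigma^{-d}e^{-L^2}$, which is negligible.

Fix a typical $x$. Put $\bar x=\pi(x)$, $\xi=x-\bar x$ and $x^s=\bar x+s\xi$ for $s\in[0,1]$. By (3), $|\xi\cdot(y-\bar x)|\le C\sigma L|y-\bar x|^2$ for $y\in M$. Hence
$$\tfrac12|\bar x-y|^2\le|x^s-y|^2\le\sigma^2L^2+\tfrac54|\bar x-y|^2 .$$
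By Jensen's inequality, $q(\bar x)\ge q(x)^2\ge e^{-2L^2}$, and $q(x^s)\ge e^{-L^2/2}q(\bar x)^{5/4}\ge e^{-3L^2}$. So $\tilde g(\bar x)=g(\bar x)$, and (9) applies along the whole segment. Therefore
$$\Big|\frac d{ds}m(x^s)\Big|=\sigma^{-2}\Big|\operatorname{Cov}\big(Y-\bar x,\ \xi\cdot(Y-\bar x)\mid X=x^s\big)\Big|\le C\sigma^2L^4 .$$
It follows that, for typical $x$,
$$g(x)=\psi(x)/\sigma+\tilde g(\pi(x))+O(\sigma L^4). \tag{11}$$

Next we replace $\pi$ locally by a function of $k$ linear coordinates. Take a maximal $r$-separated set $\{x_j\}\subset M$, which has $O(r^{-k})$ points. Choose smooth $\chi_j\ge0$ supported in $B(x_j,3r)$, with $|\nabla^i\chi_j|\le Cr^{-i}$, whose sum is at most one and equals one within distance $r$ of $M$. Near $x_j$, the manifold is a graph over its tangent plane, with derivative bounds uniform in $j$. Let $\pi_j(x)$ be the point of this graph with the same tangential coordinates as $x$. Define
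$$u=\psi/\sigma+\sum_j\chi_j\cdot(\tilde g\circ\pi_j).$$

For typical $x\in B(x_j,3r)$, we have $\pi_j(\bar x)=\bar x$ and $P_{\bar x}\xi=0$. Thus
$$|\pi_j(x)-\pi(x)|\le C|P_{x_j}\xi|\le Cr\sigma L .$$
By (10) and (11), $|u-g|\le CrL^4$ at typical points. The other points contribute negligibly, because $u$ and $g$ have $L^4(p^\nu_\sigma)$ norms at most $CL$.

In coordinates tangent and normal at $x_j$, the function $\tilde g\circ\pi_j$ depends only on $x'$. So Lemma 7 applies to the $j$th summand with $A=CL$, $N=L/\sigma$ and $K=1/r$. Summing over $j$ gives $R[u]\le r^{-d-1}\sigma^{-(k+3)/2}$. □

*Proof of Proposition 2.* Apply Lemma 8 with $\nu=\mu_n$ and $\kappa=\min(a,\varepsilon)/(2C_d)$. For $\sigma\ge\tau n^\varepsilon$ we have $\lambda\sigma^{-(k+3)/2}\le n^{-\varepsilon}$. Comparing $f_\sigma$ with $u$ in (1) gives
$$\|f_\sigma-g_\sigma^{\mu_n}\|^2_{L^2(p_\sigma^{\mu_n})}\le Cr^2L^8+r^{-C_d}(\lambda+n^{-\varepsilon})\le n^{-c}.$$
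Lemma 4 gives a bound of the same kind for the Jacobian error. Cauchy–Schwarz and (5) complete the proof. □

## F Proof of Proposition 3

### F.1 Sampling a network on the manifold

Write $\|f\|_*=R[f]+\operatorname{Lip}f$. This quantity is invariant under translations.

**Lemma 9.** *Fix $\eta\in(0,1/k]$ and let $\rho=n^{-a_*+\eta}$. With probability at least $1-n^{-c}$, the following hold for all $f\in\mathcal F$ and all $\sigma\ge n^{-2}$:*
$$\|f\|_{L^1(\mu)}\le C\big(\|f\|_{L^1(\mu_n)}+\rho\|f\|_*\big), \tag{12}$$
$$\Big|\int P_yf(y)\,d(\mu_n-\mu)(y)\Big|\le n^{-\eta/20}\big(\|f\|_{L^1(\mu)}+\rho\|f\|_*\big), \tag{13}$$
$$\|\nabla f\|_{L^1(p_\sigma^\mu)}\le C\big(\|\nabla f\|_{L^1(p_\sigma^{\mu_n})}+(\rho/h)\|f\|_*\big). \tag{14}$$

*Proof.* Put $\beta=\eta/3$. Note that $\rho\ge n^{-2}$, since $a_*\le2$.

**Step 1: polynomial charts.** Cover $M$ by finitely many smoothly embedded copies of $[0,1]^k$. Let $\Omega$ be their disjoint union, and let $\Gamma:\Omega\to M$ be the resulting map. Pull $\mu$ back to each cube and divide by the number of preimages. This gives a probability measure $\bar\mu$ on $\Omega$, with density bounded above and below, whose image under $\Gamma$ is $\mu$. We may assume that $y_i=\Gamma(u_i)$, where the $u_i$ are i.i.d. with law $\bar\mu$ and empirical measure $\bar\mu_n$.

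Divide $\Omega$ into dyadic *blocks* of side comparable to $n^{-\beta}$. Divide these into dyadic *cells* of side $\ell$ comparable to $hn^\beta$. On each block, let $\tilde\Gamma$ be a Taylor polynomial of $\Gamma$ of degree $J=\lceil6/\beta\rceil$. Then $|\tilde\Gamma-\Gamma|\le n^{-5}$, and $\tilde\Gamma$ is $C$-Lipschitz on each block.

For $w\in\mathbb S^{d-1}$ and $b\in\mathbb R$, define
$$\phi^1_{w,b}=(w\cdot\tilde\Gamma-b)_+,\qquad \phi^0_{w,b}=\min\{1,\ n^5\phi^1_{w,b}\}.$$
Let $\Pi$ be the $L^2(du)$ projection onto the functions that are polynomials of degree at most $J$ on each cell. On each cell $Q$,
$$\sup_Q|\Pi F|\le C\ell^{-k}\int_Q|F|\,du. \tag{15}$$

**Step 2: a neuron is polynomial on most cells.** We use the following case of Wongkew's theorem (1993). In a $k$-dimensional cube of side $r\ge\ell$, the cells of side $\ell$ that meet the zero set of a nonzero polynomial of degree at most $J$ have total volume at most $C(k,J)\,\ell r^{k-1}$.

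Let $j\in\{0,1\}$. The function $\phi^j_{w,b}$ is a polynomial on a cell unless $w\cdot\tilde\Gamma-b$ is nonconstant there and takes the value $0$ or, if $j=0$, the value $n^{-5}$. Summing over blocks, these exceptional cells have total volume at most $C\ell n^\beta$. On them, $|\phi^j_{w,b}|\le C\ell^j$. By (15), the residual $\phi=(I-\Pi)\phi^j_{w,b}$ satisfies
$$\sup|\phi|\le C\ell^j,\qquad\int\phi^2\,d\bar\mu\le C\ell^{2j+1}n^\beta. \tag{16}$$

**Step 3: Rademacher bounds.** For a class $\mathcal G$, let $\operatorname{Rad}\mathcal G=\mathbb E\sup_{F\in\mathcal G}|n^{-1}\sum_i\epsilon_iF(u_i)|$, where the $\epsilon_i$ are independent random signs. Suppose that $\mathcal G$ consists of at most $n^C$ functions, bounded by $B$ and with second moments at most $s^2$. Bernstein's maximal inequality (Boucheron et al., 2013) then gives
$$\operatorname{Rad}\mathcal G\le C\big(s\sqrt{L/n}+BL/n\big). \tag{17}$$

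The residuals in (16) vanish for $|b|>C$. They are $Cn^5$-Lipschitz in $(w,b)$ in the supremum norm, so they have an $n^{-4}$-net of size $n^C$. Put $s_1=\rho$ and $s_0=\rho/h$. By (16) and (17),
$$\operatorname{Rad}\{(I-\Pi)\phi^j_{w,b}\}\le C\ell^{j+1/2}\sqrt{n^\beta L/n}\le s_jn^{-\beta/2}. \tag{18}$$
Here we used $h^{3/2}n^{-1/2}=n^{-a_*}$.

Let $\mathcal G_j$ consist of the functions $F=A+\int\phi^j_{w,b}\,d\alpha$, with $A$ in the range of $\Pi$ and $\alpha$ a finite signed measure. Define
$$\|F\|_{(j)}=\|F\|_{L^1(\bar\mu)}+s_j\inf|\alpha|,\qquad\mathcal B_j=\{F\in\mathcal G_j:\|F\|_{(j)}\le1\}.$$
Split $F\in\mathcal B_j$ as $(I-\Pi)F+\Pi F$. By (18), the first parts have Rademacher complexity at most $n^{-\beta/2}$.

By (15), the second parts lie in $C$ times the absolutely convex hull of $O(\ell^{-k})$ functions. These are the monomials in the rescaled coordinates of a single cell, multiplied by $\ell^{-k}$. Each has supremum and second moment at most $C\ell^{-k}$. By (17), their complexity is at most $C\sqrt{L/(n\ell^k)}$. Altogether, $\operatorname{Rad}\mathcal B_j\le Cn^{-\beta/3}$.

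By symmetrization and the contraction principle (Boucheron et al., 2013), the suprema over $\mathcal B_j$ of
$$\Big|\int|F|\,d(\bar\mu_n-\bar\mu)\Big|\qquad\text{and}\qquad\Big|\int(P_{\Gamma(u)})_{lm}F(u)\,d(\bar\mu_n-\bar\mu)\Big|$$
have expectation at most $Cn^{-\beta/3}$, for each matrix entry $(l,m)$. Apply Markov's inequality and homogeneity. With probability at least $1-Cn^{-\beta/6}$, both quantities are at most $n^{-\beta/6}\|F\|_{(j)}$ for all $F\in\mathcal G_j$. In particular,
$$\|F\|_{L^1(\bar\mu)}\le2\|F\|_{L^1(\bar\mu_n)}+s_j\inf|\alpha|. \tag{19}$$

**Step 4: return to $M$.** Each component of $f\circ\tilde\Gamma$ lies in $\mathcal G_1$, with $\inf|\alpha|\le R[f]$. It differs from the corresponding component of $f\circ\Gamma$ by at most $n^{-5}\operatorname{Lip}f$. Since $\beta/6=\eta/18$, this proves (12) and (13).

For (14), we have $\partial_mf_l(x)=V_{lm}+\int w_m\mathbf 1\{w\cdot x>b\}\,d\alpha_l$ almost everywhere. For $z\in\mathbb R^d$, define
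$$F_z=V_{lm}+\int w_m\,\phi^0_{w,\,b-\sigma w\cdot z}\,d\alpha_l\ \in\ \mathcal G_0 .$$
The ramp $\phi^0_{w,\,b-\sigma w\cdot Z}(u)$ equals $\mathbf 1\{w\cdot(\Gamma(u)+\sigma Z)>b\}$ unless $|w\cdot(\Gamma(u)+\sigma Z)-b|\le2n^{-5}$. This event has probability at most $Cn^{-3}$. So for every $u$,
$$\mathbb E\,\big|F_Z(u)-\partial_mf_l(\Gamma(u)+\sigma Z)\big|\le Cn^{-3}|\alpha| .$$
Apply (19) to $F_z$, average over $z=Z$, and sum over $l,m$. □

### F.2 The population score

**Lemma 10.** *Let $\sigma\le1$, $Y\sim\mu$ and $X=Y+\sigma Z$. Then $|\mathbb E[P_YZ\mid X]|\le C\sigma$ and $\mathcal E_\sigma^\mu[\psi/\sigma]\le C\sqrt\sigma$.*

*Proof.* Let $\varrho$ be the density of $\mu$, and let $e$ be a unit vector. The gradient of $y\mapsto\gamma_\sigma(x-y)$ along $M$ is $\sigma^{-2}P_y(x-y)\gamma_\sigma(x-y)$. By the divergence theorem on $M$,
$$e\cdot\mathbb E[P_YZ\mid X]=-\sigma\,\mathbb E\Big[\frac{\operatorname{div}_M(\varrho Pe)}{\varrho}(Y)\ \Big|\ X\Big].$$
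This proves the first claim.

Write $g=g_\sigma^\mu$. Then $g(X)=\mathbb E[P_Y^\perp Z\mid X]+O(\sigma)$. By (4), both $g(X)-\psi(X)/\sigma$ and $g(X)-P_Y^\perp Z$ have $L^2$ norm at most $C\sigma$. Let $D(z)=g(Y+\sigma z)-P_Y^\perp z$. Gaussian integration by parts, Cauchy–Schwarz and (5) give
$$\mathbb E|\nabla D(Z)|^2=-\mathbb E\big[D\cdot(\Delta D-(\nabla D)Z)\big]\le C\sigma .$$
The second part of (4) now gives $\mathbb E|\sigma\nabla g(X)-\nabla\psi(X)|\le C\sqrt\sigma$. □

### F.3 Completion of the proof

Put
$$\theta=a_*-a,\qquad\eta=\min\{\theta/4,\ 1/k\},\qquad\varepsilon_0=\min\{\eta/20,\ a/(k+3)\}.$$
We work on the event of Lemma 9, and let $\sigma\in[\lambda,\tau n^{\varepsilon_0}]$. Since $\tau/h\le n^{\theta/2}$, we have
$$\sigma\le n^{-\varepsilon_0},\qquad\frac\rho\lambda\le n^{-3\theta/4},\qquad\frac{\sigma\rho}{h\lambda}\le n^{-\theta/8}. \tag{20}$$
By Lemma 1 and $R[\psi]<\infty$, both $\|f_\sigma\|_*$ and $\|\psi/\sigma\|_*$ are at most $C/\lambda$.

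**Step 1: the tangential noise is not predicted.** Let $\Xi=\langle F_i\cdot P_{y_i}Z\rangle$, and put
$$B(z)=\|f_\sigma(\cdot+\sigma z)\|_{L^1(\mu)}+\rho\|f_\sigma\|_* .$$
By (12) and (20), $B(z)\le C(1+n^{-1}\sum_i|F_i(z)|)$. By (7), $\mathbb EB(Z)^2\le C$. Apply (13) to $f_\sigma(\cdot+\sigma z)$, take the inner product with $z$, and average over $z=Z$. With $X,Y$ as in Lemma 10, this gives
$$\big|\Xi-\mathbb E[f_\sigma(X)\cdot P_YZ]\big|\le Cn^{-\eta/20}.$$
By Lemma 10, $|\mathbb E[f_\sigma(X)\cdot P_YZ]|\le C\sigma\,\mathbb EB(Z)$. Hence $|\Xi|\le Cn^{-\varepsilon_0}$.

**Step 2: accuracy at the training points.** Let $\delta^2=\langle|F_i-P_{y_i}^\perp Z|^2\rangle$. Expanding the square gives
$$\mathcal L_\sigma[f_\sigma]=k+\delta^2-2\Xi. \tag{21}$$
By (4), $\mathcal L_\sigma[\psi/\sigma]\le k+C\sigma$. Comparing $f_\sigma$ with $\psi/\sigma$ in (1), we obtain
$$\delta^2+\lambda R[f_\sigma]\le C\big(\lambda/\sigma+n^{-\varepsilon_0}\big).$$
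For $\sigma\le\lambda n^{\varepsilon_0}$, this proves part 2, with a constant that does not involve $\varepsilon$. For $\sigma\ge\lambda n^\varepsilon$, it gives $\delta^2\le Cn^{-\varepsilon}$. The last two bounds in part 1 then follow from (21) and Lemma 4.

**Step 3: accuracy on the manifold.** Let $\sigma\ge\lambda n^\varepsilon$ and $e=f_\sigma-\psi/\sigma$. By Step 2 and (4), both $e$ and $\sigma\nabla e$ have $L^2(p_\sigma^{\mu_n})$ norm at most $n^{-c}$. Apply (12) to $e(\cdot+\sigma z)$, multiply by $1+|z|$, and average. Since $|g_\sigma^\mu(X)|\le\mathbb E[|Z|\mid X]$, we get
$$\mathbb E\big[(1+|g_\sigma^\mu(X)|)\,|e(X)|\big]\le\mathbb E\big[(1+|Z|)\,|e(X)|\big]\le C(n^{-c}+\rho/\lambda).$$
By (14),
$$\sigma\,\mathbb E|\nabla e(X)|\le C\Big(n^{-c}+\frac{\sigma\rho}{h\lambda}\Big).$$
Both right sides are polynomially small by (20). Lemma 10 and the triangle inequality give $\mathcal E_\sigma^\mu[f_\sigma]\le n^{-c}$. □

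## G Proof of Theorems 5 and 6

### G.1 Following the marginal distributions

**Lemma 11.** *Let $0<\sigma'<\sigma''$. Let $b_\sigma(x)$ be continuous on $[\sigma',\sigma'']\times\mathbb R^d$ and uniformly Lipschitz in $x$. If $dX_\sigma/d\sigma=b_\sigma(X_\sigma)$, then*
$$\operatorname{TV}(X_{\sigma'},p^\nu_{\sigma'})\le\operatorname{TV}(X_{\sigma''},p^\nu_{\sigma''})+\sqrt d\int_{\sigma'}^{\sigma''}\mathcal E_\sigma^\nu[b_\sigma]\,\frac{d\sigma}\sigma .$$

*Proof.* Write $p=p^\nu_\sigma$ and $g=g^\nu_\sigma$. The heat equation reads $\partial_\sigma p+\operatorname{div}(gp)=0$. Take $\chi\in C_c^\infty$ with $|\chi|\le1$. Let $u_\sigma$ be the composition of $\chi$ with the flow from time $\sigma$ to time $\sigma'$. Then $u$ is Lipschitz and compactly supported, and $\partial_\sigma u+b\cdot\nabla u=0$ almost everywhere. The expectation $\mathbb Eu_\sigma(X_\sigma)$ is constant in $\sigma$, while
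$$\frac d{d\sigma}\int up=\int(g-b)\cdot\nabla u\;p=\int u\,\operatorname{div}\big((b-g)p\big).$$
Since $\nabla p=-gp/\sigma$, the last integral is at most $\sqrt d\,\mathcal E_\sigma^\nu[b_\sigma]/\sigma$ in absolute value. Integrate in $\sigma$ and take the supremum over $\chi$. □

Clipping preserves the error bounds. Indeed, $T$ is 1-Lipschitz and is the identity on the ball of radius $L$. So, almost everywhere,
$$|T\circ f-g|\le|f-g|+|g|\mathbf 1_{\{|g|>L\}},\qquad|\nabla(T\circ f)-\nabla g|\le|\nabla f-\nabla g|+2|\nabla g|\mathbf 1_{\{|f|\ge L\}} .$$
Under $p^\nu_\sigma$, the event $|g|\ge L-1$ has negligible probability. Hence $|f|\ge L$ has probability at most $\mathcal E^\nu_\sigma[f]+1/n$. By (5) and Cauchy–Schwarz,
$$\mathcal E^\nu_\sigma[T\circ f]\le\mathcal E^\nu_\sigma[f]+C\big(\mathcal E^\nu_\sigma[f]+1/n\big)^{1/2}.$$
The bounds (22) and (23) below therefore hold for both $X$ and $\bar X$.

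Since $M$ is bounded, $\mathcal N(0,nI)$ is within $Cn^{-1/2}$ of $p_{\sqrt n}^{\mu_n}$ in total variation. Proposition 2 and Lemma 11 give, for every $a>0$,
$$\operatorname{TV}(X_\sigma,p_\sigma^{\mu_n})\le n^{-c}\qquad(\tau n^\varepsilon\le\sigma\le\sqrt n). \tag{22}$$

Now let $a<a_*$ and $\varepsilon\le\varepsilon_0$. For $\sigma\le1$, the bound on the mass of balls gives
$$\int\gamma_\sigma(x-y)^2\,d\mu(y)\le C\sigma^{k-2d}e^{-\operatorname{dist}(x,M)^2/2\sigma^2}.$$
The left side bounds $n\operatorname{Var}(p_\sigma^{\mu_n}(x))$. Taking square roots and integrating in $x$ yields
$$\mathbb E\operatorname{TV}(p_\sigma^{\mu_n},p_\sigma^\mu)\le C(n\sigma^k)^{-1/2}.$$
Apply Markov's inequality at $\sigma=\tau n^\varepsilon\ge hn^\varepsilon$. With probability at least $1-n^{-c}$, the two densities are within $n^{-c}$ in total variation at this noise level. By convolution, the same holds at all larger ones. Combining this with (22), Proposition 3 and Lemma 11 gives
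$$\operatorname{TV}(X_\sigma,p_\sigma^\mu)\le n^{-c}\qquad(\lambda n^\varepsilon\le\sigma\le\sqrt n). \tag{23}$$

### G.2 Proof of Theorem 5(2) and Theorem 6

Apply (22) with $\varepsilon=\zeta/2$ and $\sigma=\tau n^{\zeta/2}$. We can couple $X_\sigma$ so that it equals $Y+\sigma Z$, with $Y\sim\mu_n$, with probability at least $1-n^{-c}$. Since $|Z|>L$ has negligible probability, this proves Theorem 5(2).

The same coupling exists for $\bar X_\sigma$, and clipping ensures that $|\bar X_0-\bar X_\sigma|\le\sigma L$. This proves Theorem 6(2). Theorem 6(1) follows in the same way from (23), with $\varepsilon=\min\{\varepsilon_0,\zeta/2\}$ and $\sigma=\lambda n^\varepsilon$. □

### G.3 Proof of Theorem 5(1)

**Step 1: reduction to the affine hull.** This step parallels the subspace theorem of Zeno et al. (2023). After a rotation, the affine hull of $M$ is $\mathbb R^{d'}\times\{x_0''\}$. Split any $f\in\mathcal F$ accordingly as $(f^{(1)},f^{(2)})$, and replace it by
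$$(x',x'')\mapsto\Big(\mathbb Ef^{(1)}(x',x_0''+\sigma Z''),\ \frac{x''-x_0''}\sigma\Big).$$
By Jensen's inequality and (6), neither term of (1) increases. So $f_\sigma$ has this form, and its first component solves (1) in $\mathbb R^{d'}$. The ODE decouples, and $X_\sigma''-x_0''$ is proportional to $\sigma$. Thus $X''_0=x_0''$. At positive times, the second component can only increase the distance to $S$. We may therefore assume that $M$ affinely spans $\mathbb R^d$. Since $M$ is compact without boundary, we still have $d>k$.

**Step 2: the field at the smallest noise levels.** The covariance of $\mu$ is now positive definite. By Chebyshev's inequality, the covariance of $\mu_n$ is at least $cI$ with probability at least $1-C/n$.

Let $\sigma\le\lambda$. By Lemma 1, the ReLU part of $f_\sigma$ is bounded by $C|x|/\lambda$. By (7), the affine part $Vx+v$ then has $L^2(p^{\mu_n}_\sigma)$ norm at most $C/\lambda$. So $|V|+|v|\le C/\lambda$. In particular, $X_0$ exists.

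For $\sigma\ge\lambda$, use Proposition 3(2) and Lemma 1. Together, the two ranges give
$$\|f_\sigma\|_*\le\frac{C_1}{\max\{\sigma,\lambda\}}\qquad(0<\sigma\le\lambda n^{\varepsilon_0}), \tag{24}$$
where $C_1$ does not depend on $\varepsilon$. In this range, (7) gives
$$\|f_\sigma\|_{L^1(\mu_n)}\le2\sqrt d+\sigma\sqrt d\operatorname{Lip}f_\sigma\le C .$$
Since $\rho\le\lambda$, (12) then gives $\|f_\sigma\|_{L^1(\mu)}\le C$.

**Step 3: the last part of the flow.** Let $\sigma_1=\lambda n^\varepsilon$. For $\sigma\in[0,\sigma_1]$, let $\Phi_\sigma$ be the flow from time $\sigma_1$ to time $\sigma$. By (24) and Grönwall's inequality, $\Phi_\sigma$ and its inverse have Lipschitz constant at most
$$\Lambda=\exp\int_0^{\sigma_1}\frac{C_1\,ds}{\max\{s,\lambda\}}=e^{C_1}n^{C_1\varepsilon}.$$
Fix $\varepsilon\le\varepsilon_0$ so small that $\Lambda^dn^\varepsilon\le n^{\zeta/2}$. By (23), it suffices to prove the claims at times $\sigma\le\sigma_1$ for $\tilde X_\sigma=\Phi_\sigma(Y+\sigma_1Z)$, where $Y\sim\mu$.

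*(a)* Grönwall's inequality gives
$$|\tilde X_0-Y|\le\Lambda\Big(\sigma_1|Z|+\int_0^{\sigma_1}|f_s(Y)|\,ds\Big).$$
By Step 2, the expectation of the right side is at most $C\Lambda\sigma_1\le C\lambda n^{\zeta/2}$. Markov's inequality proves (a).

*(b)* We have $p^\mu_{\sigma_1}\le C\sigma_1^{k-d}$, so $\tilde X_0$ has density at most $C\Lambda^d\lambda^{k-d}$. The $\lambda n^{-\zeta}$-neighborhood of $M$ has volume at most $C(\lambda n^{-\zeta})^{d-k}$. Its probability is therefore at most $C\Lambda^dn^{-\zeta}\le Cn^{-\zeta/2}$.

*(c)* For every $\sigma>0$, the density $p^\mu_\sigma$ gives mass at most $Cr^k$ to any ball of radius $r$, because $\mu$ does. For $\sigma\le\sigma_1$, the preimage under $\Phi_\sigma$ of a ball of radius $hn^{-\zeta}$ lies in a ball of radius $\Lambda hn^{-\zeta}$. A union bound over the training points gives
$$\mathbb P\big(\operatorname{dist}(\tilde X_\sigma,S)<hn^{-\zeta}\big)\le Cn(\Lambda hn^{-\zeta})^k\le Cn^{-k\zeta/2}.$$
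For $\sigma\ge\sigma_1$, the same union bound applies directly to $p_\sigma^\mu$, and (23) transfers it to $X_\sigma$. □
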